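# An Exact Index Policy for Restless Multi-Action Bandits with Separated Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continuous-time, average-reward restless bandits with multiple actions and a hard budget, in the model of Xiong, Wang and Li. Speeding up an arm changes neither their linear programming (LP) bound nor their index, but it can change the optimal reward. We ask what the optimal policy is when the arms run on different time scales. We answer this for arbitrary unichain arms, any number of arms and any budget, without indexability or a global attractor. The answer is a *nested index policy*, defined by one single-arm equation per arm. Its loss is at most an explicit quantity that vanishes as the time scales separate. With suitable tie-breaking, it is exactly optimal beyond a finite separation. The limiting optimal reward has a fully polynomial approximation scheme for every fixed budget, although computing it to exponential precision is #P-hard. We also determine the worst-case quality of the LP bound in this regime. With two actions, it equals the tight constant of the multi-unit ex-ante prophet inequality. With unrestricted action costs and budget $B$, it equals $1/(B+1)$.

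## 1 Introduction

A restless bandit [2] consists of $N$ Markov decision processes (MDPs), called arms, that share a budget at every moment. Xiong, Wang and Li [1] study a continuous-time version with several actions per arm, called R2MAB. They solve an LP relaxation, rank the arms by expected reward to obtain the ERC index policy, and build learning algorithms on it. Because the true optimum is intractable, ERC also serves as their benchmark.

Continuous time gives every arm a speed, and a decision may be revised whenever any arm moves. A slow arm can therefore be served in the gaps left by a fast one. The LP cannot see this, since multiplying all rates of an arm by a constant leaves its balance equations unchanged. We ask: *what is the optimal policy, and how good is the LP bound, when the arms have very different speeds?* Three lines of work come close to this question.

▷ First, general near-optimality results require many arms and a proportionally large budget. This holds for index policies under a global attractor assumption [1, 3, 4, 5], and for recent policies that avoid the assumption [6, 7, 8, 9]. These results do not identify the optimum at a fixed budget.

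▷ Second, results for a fixed budget restrict the arms. Index rules are optimal for rested arms [10] and for certain identical channels [11]; see [14] for a survey. Guha, Munagala and Shi [13] obtain a constant-factor approximation for monotone bandits. They also show that the LP gap can be $\Omega(N)$ outside that class. The general discrete-time problem is PSPACE-hard [12].

▷ Third, singular perturbation theory averages out fast variables in controlled systems [15, 16]. Applied directly here, it gives a separate problem for each joint state of the slower arms, and there are exponentially many. For restless bandits, it has been used to separate the arms from an environment [17, 18].

Our contributions are as follows.

• We show that the slower arms affect a faster arm only through $B$ numbers. This gives a nested index policy (NIP) that is optimal up to an explicit separation error (Theorem 1). Beyond a finite separation, some tie-breaking makes it exactly optimal (Theorem 2). To our knowledge, this is the first exact index theorem that allows arbitrary unichain restless arms.

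• We identify the exact worst-case ratio of the limiting optimum to the LP bound (Theorem 3). It does not depend on $N$, whereas at equal speeds the ratio can be as small as $B/N$. ERC and Whittle's policy have no constant guarantee, however large the separation (Proposition 1).

• We give approximation schemes for a fixed budget and for a fixed number of actions (Theorem 4). Two hardness results limit how far they can be improved (Theorem 5).

## 2 Model and Problem Formulation

Arm $n\in\{1,\dots,N\}$ has at most $S$ states and actions $0,1,\dots,A$. Action $a$ costs $a$, and the budget is an integer $B\ge A$. Under action $a$, the arm jumps from $s$ to $s'$ at rate $P_n(s,a,s')$ and earns reward at rate $r_n(s,a)\in[0,1]$, with $r_n(s,0)=0$. Write
$$Q_n^ah(s)=\sum_{s'}P_n(s,a,s')\,\big(h(s')-h(s)\big),$$
and let $Q_n^p$ be the generator under a stationary randomized single-arm policy $p$.

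As in [1], every arm is *unichain*: each deterministic stationary policy has a single recurrent class. The same then holds for randomized policies. The problem is
$$\max_\pi\ V^\pi:=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\int_0^T\sum_n r_n(s_n(t),a_n(t))\,dt\quad\text{subject to}\quad\sum_n a_n(t)\le B\ \ \forall t.\tag{1}$$
Its value is $V^{opt}$. All our bounds hold for every initial state. We write $\mathbf s=(s_1,\dots,s_N)$ and $s_{<n}=(s_1,\dots,s_{n-1})$.

The LP bound $V^{LP}\ge V^{opt}$ is the maximum of $\sum_{n,s,a}\omega_n(s,a)r_n(s,a)$ over probability measures $\omega_n$ satisfying
$$\sum_{n,s,a}a\,\omega_n(s,a)\le B,\qquad \sum_{s,a}\omega_n(s,a)\,Q_n^af(s)=0\quad\text{for all }n\text{ and }f.\tag{2}$$

We number the arms from slowest to fastest.

**Definition 1.** *Let $\gamma_n=\max_{s,a}\sum_{s'\ne s}P_n(s,a,s')$. Run two independent copies of arm $n$, one passive and one under a stationary randomized policy. Let $\tau_n$ be the supremum, over that policy and the two initial states, of the expected time until the copies meet. The* separation error *is*
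$$\varepsilon=\sum_{m<n}\gamma_m\tau_n .$$

The unichain assumption makes $\tau_n$ finite (Lemma 2). Similar synchronization quantities appear in [6, 9].

A *$K$-separation* multiplies the rates of each arm $n$ by some $\theta_n>0$, where $\theta_{n+1}\ge K\theta_n$ and $K\ge1$. It leaves $V^{LP}$ unchanged and divides $\varepsilon$ by at least $K$.

## 3 A Nested Index Policy and Its Optimality

### 3.1 The Nested Index

A *table* is a nondecreasing vector $v=(v(0),\dots,v(B))$. The entry $v(b)$ records what $b$ units of budget are worth to the slower arms. For a function $h$ on the states of arm $n$, define *scores* and a table update by
$$q_n^h(s,a)=r_n(s,a)+Q_n^ah(s),\qquad (v\oplus q)(b)=\max_{0\le a\le \min(A,b)}\{q(a)+v(b-a)\}.$$
Set $\Phi_{N+1}(v)=v(B)$. For $n=N,\dots,1$, find a number $\Phi_n(v)$ and a function $h$ such that
$$\Phi_n(v)=\Phi_{n+1}\big(v\oplus q_n^h(s,\cdot)\big)\quad\text{for every state }s\text{ of arm }n.\tag{3}$$

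**Lemma 1.** *For every table $v$, equation (3) has a solution. The number $\Phi_n(v)$ is unique, $h$ is unique up to a constant, and $\max h-\min h\le\tau_n$. Neither $\Phi_n$ nor the scores change under a $K$-separation.*

We write $\Phi:=\Phi_1(0)$.

**Algorithm 1** NIP, run whenever the joint state $\mathbf s$ changes

1. Set $v_1=0$.
2. For $n=1,\dots,N$, let $h$ solve (3) at $v_n$, and set
$$\mathcal I_n(a)=q_n^h(s_n,a)-q_n^h(s_n,0),\qquad v_{n+1}=v_n\oplus q_n^h(s_n,\cdot).$$
3. Play an action vector that maximizes $\sum_n\mathcal I_n(a_n)$ subject to $\sum_na_n\le B$.

With two actions, NIP activates the arms with the largest positive indices $\mathcal I_n(1)$, up to $B$ of them.

For $B=1$, a table reduces to one price $\lambda=v(1)-v(0)$. With $\phi_n(\lambda)=\Phi_n((0,\lambda))$ and $\phi_{N+1}(\lambda)=\lambda$, equation (3) reads
$$\phi_n(\lambda)=Q_n^0h(s)+\phi_{n+1}\Big(\max\big\{\lambda,\ r_n(s,1)+(Q_n^1-Q_n^0)h(s)\big\}\Big).\tag{4}$$
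For the fastest arm, this is Whittle's equation with subsidy $\lambda$. Every other arm solves the same equation with the maximum passed through $\phi_{n+1}$. The policy is thus an ascending auction, in which the arms bid once each, from slowest to fastest.

### 3.2 Optimality

**Theorem 1.** *For every instance and every tie-breaking rule,*
$$\Phi-\varepsilon\le V^{\mathrm{NIP}}\le V^{opt}\le\Phi+\varepsilon .$$
*In particular, the optimal reward under $K$-separations tends to $\Phi$ as $K\to\infty$.*

**Theorem 2.** *For every instance there is a finite $K_0$ such that, under every $K$-separation with $K\ge K_0$, NIP with some tie-breaking rule is exactly optimal. If step 3 has a unique maximizer in every joint state, the same policy is optimal under all these separations.*

**Remark 1.** Averaging one scale at a time with nested correctors is classical [15, 16]. The new point is that the corrector of arm $n$ depends on $s_{<n}$ only through the table. Unlike the indices of [1, 2, 10], the nested index of an arm depends on the other arms, through $v_n$ and $\Phi_{n+1}$.

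## 4 Quality of the LP Bound

### 4.1 The Exact Worst-Case Ratio

Consider a gambler who is offered $N$ boxes in a fixed order. Box $n$ has a known prize $W_n\ge0$ and an independent size $X_n\in\{0,\dots,A\}$ with known law, where $\sum_n\mathbb EX_n\le B$. Opening a box earns its prize and then reveals its size. The total size opened must be at most $B$ with probability one. Let $c(A,B)$ be the infimum, over all such problems, of the best expected payoff divided by $\sum_nW_n$.

We also define a *slow-first* policy, SF. Set $U_{N+1}\equiv0$. Let $U_n(b)$ be the optimal gain of arm $n$ with actions $a\le b$ and rewards $r_n(s,a)+U_{n+1}(b-a)$. Starting from $b_1=B$, arm $n$ plays an action $a_n$ that attains the maximum in the optimality equation for $U_n(b_n)$. It then passes on $b_{n+1}=b_n-a_n$. Computing SF requires $N(B+1)$ single-arm MDPs.

**Theorem 3.** *Every instance satisfies $\Phi\ge U_1(B)\ge c(A,B)\,V^{LP}$ and $V^{\mathrm{SF}}\ge U_1(B)-\varepsilon$. Over all instances with given $A$ and $B$ and with $V^{LP}>0$,*
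$$\inf\ \Phi/V^{LP}=c(A,B).$$
*Moreover, $c(B,B)=1/(B+1)$ and $c(A,B)\ge1-2(4A/B)^{1/3}$.*

**Remark 2.** The gambler's problem is a form of the magician's problem [19, 20]. The constant $c(1,B)$ is that of the $B$-unit prophet inequality against the ex-ante relaxation. Alaei [19] proved $c(1,B)\ge1-1/\sqrt{B+3}$. Jiang, Ma and Zhang [21] determined it for every $B$; for example, $c(1,1)=1/2$ and $c(1,2)\approx0.6148$. These values are theirs. Theorem 3 shows that they are exactly the worst-case LP ratios of two-action restless bandits with separated time scales.

### 4.2 Constructed Instances

The guarantee depends on both the separation and the choice of policy.

**Proposition 1.** *(i) For $N>B$, there are $N$ identical two-action arms with $V^{opt}/V^{LP}$ at most $B/N$ plus an arbitrarily small amount.*

*(ii) For every $\rho\in(0,1/2)$, there are two indexable arms with $B=1$ such that, under every $K$-separation, $V^{opt}\ge1/4$ while ERC and Whittle's policy earn at most $2\rho$.*

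## 5 Computational Complexity

The functions $\Phi_n$ are convex and piecewise linear, but their direct descriptions grow rapidly with $N$. Let $L$ be the length of the input, with rational data listed for every state and action.

**Theorem 4.** *Let $\delta\in(0,1)$. In time $(L/\delta)^{O(\min\{B,\,A/\delta^3\})}$, one can compute a number $\hat\Phi\in[(1-\delta)\Phi,\Phi]$ and a stationary policy $\hat\pi$ with*
$$V^{\hat\pi}\ge\hat\Phi-\varepsilon\ge(1-\delta)V^{opt}-2\varepsilon .$$
*Each decision of $\hat\pi$ is computable within the same time bound.*

The scheme is fully polynomial for fixed $B$. For fixed $A$ and $\delta$, it is polynomial for every budget. The running time has no separate dependence on mixing times.

**Theorem 5.** *(i) Computing $\Phi$ to within $2^{-k}$, with $k$ given in unary, is #P-hard. This holds for $B=1$ and at most three states per arm.*

*(ii) When $A=B$ is part of the input, no algorithm computes $\hat\Phi$ in time $\mathrm{poly}(L/\delta)$ unless $\mathrm P=\mathrm{NP}$. None does so in time $2^{o(B)}\mathrm{poly}(L/\delta)$ unless the exponential time hypothesis fails.*

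## 6 Conclusion

Separating the time scales of the arms makes R2MAB exactly solvable by a nested index, and reduces its worst-case LP gap to a prophet inequality. The result allows arbitrary unichain arms, but it restricts their speeds: $N$ separated arms span a range exponential in $N$. The threshold $K_0$ in Theorem 2 is not explicit, although the error in Theorem 1 is. We leave open whether a fully polynomial scheme exists for two actions and an unbounded budget.

## A Proofs for Section 3

We use the following standard facts about a finite unichain MDP [22, Chapter 8], which carry over to continuous time by uniformization.

- The equation $g=\max_a\{r(s,a)+Q^ah(s)\}$, for all $s$, has a solution.
- In any solution, $g$ is the optimal gain, and any maximizing policy is optimal.
- For an arbitrary $h$, the optimal gain lies between the minimum and the maximum over $s$ of the right-hand side.

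A solution can be found in polynomial time by linear programming.

### A.1 Proof of Lemma 1

**Lemma 2.** *(i) If $\beta_n$ is the smallest positive rate of arm $n$, then $\gamma_n\tau_n\le S\,(2(A+1)\gamma_n/\beta_n)^{2S}$.*

*(ii) Suppose that $Q_n^ph\ge c-1$ and $Q_n^0h\le c$ in every state, for some policy $p$ and constant $c$. Then $\max h-\min h\le\tau_n$.*

*Proof.* (i) Given $p$, choose in each state an action of probability at least $1/(A+1)$, and call this deterministic policy $f$. The recurrent classes of $f$ and of the passive policy intersect. Otherwise, following each policy on its own class would give two recurrent classes.

A common recurrent state is reachable from everywhere under both policies. Uniformize the pair of copies at rate $2\gamma_n$. From any pair of states, they meet within $2S$ steps with probability at least $(\beta_n/(2(A+1)\gamma_n))^{2S}$. This gives the bound.

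(ii) Let $X_t$ follow $p$ from $s$, and let $Y_t$ be passive from $s'$. The process $h(X_t)-h(Y_t)$ has drift at least $-1$ and vanishes when the copies meet. Dynkin's formula gives $h(s)-h(s')\le\tau_n$. □

A *plan* is a pair $(w,\nu)$, where $w\ge0$ and $\nu$ is a probability distribution on $\{0,\dots,B\}$. It describes the reward of the faster arms and the law of the budget they leave unused. A *menu function* is a function
$$F(v)=\max_{(w,\nu)}\{w+\langle\nu,v\rangle\}$$
over a finite set of plans that contains the idle plan, which has $w=0$ and $\nu(B)=1$. In particular, $\Phi_{N+1}$ is a menu function.

**Lemma 3.** *Let $F$ be a menu function and $v$ a table. The system $g=F(v\oplus q_n^h(s,\cdot))$, for all $s$, has a solution. The number $g=:T_nF(v)$ is unique, $h$ is unique up to a constant, and $\max h-\min h\le\tau_n$. Moreover, $T_nF$ is a menu function, and for every function $h'$,*
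$$\min_sF\big(v\oplus q_n^{h'}(s,\cdot)\big)\le T_nF(v)\le\max_sF\big(v\oplus q_n^{h'}(s,\cdot)\big).\tag{5}$$

*Proof.* Define an MDP on the states of arm $n$. An action consists of a plan $(w,\nu)$ of $F$ and a map $\alpha$ that assigns to each $b$ an action $\alpha(b)\le b$. Its reward and generator are
$$w+\sum_b\nu(b)\big[r_n(s,\alpha(b))+v(b-\alpha(b))\big],\qquad\sum_b\nu(b)\,Q_n^{\alpha(b)}.\tag{6}$$
Every policy of this MDP acts as a randomized policy of arm $n$, so the MDP is unichain. Its optimality equation is the stated system. This gives existence, uniqueness of $g$, and (5).

The stationary law of a fixed policy does not depend on $v$. By (6), its gain therefore has the form $w'+\langle\nu',v\rangle$ for a plan $(w',\nu')$. Choosing the idle plan and $\alpha\equiv0$ everywhere gives the idle plan again. Hence $T_nF$ is a menu function.

Let $h$ and $\tilde h$ be solutions, with maximizing policies $p$ and $\tilde p$. Then $d=h-\tilde h$ satisfies $Q_n^{\tilde p}d\le0\le Q_n^pd$. A statewise mixture of $p$ and $\tilde p$ thus has a generator that annihilates $d$. This mixture is unichain, so $d$ is constant.

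Finally, since $v$ is nondecreasing, every reward in (6) is at most $F(v)+1$. The best plan with $\alpha\equiv0$ earns exactly $F(v)$. Lemma 2(ii) applies with $c=g-F(v)$. □

Lemma 1 follows with $\Phi_n=T_n\Phi_{n+1}$. Under a $K$-separation, dividing $h$ by $\theta_n$ preserves the scores and equation (3).

We record two consequences of (5). Taking $h'=0$ gives $T_nF\ge F$. If $F\le F'$ on tables, taking $h'$ to be the solution for $F'$ gives $T_nF\le T_nF'$.

### A.2 Proof of Theorem 1

**Lemma 4.** *Let $h_n(s_1,\dots,s_n)\in[0,\tau_n]$ be any functions. Put $q_n(\mathbf s,a)=r_n(s_n,a)+Q_n^ah_n$, where $Q_n^a$ acts on $s_n$. Under every policy, the expected time averages over $[0,T]$ of $\sum_nr_n(s_n,a_n)$ and of $\sum_nq_n(\mathbf s,a_n)$ differ by at most $\varepsilon+\sum_n\tau_n/T$.*

*Proof.* Let $H=\sum_nh_n$, and let $\mathcal L^{\mathbf a}=\sum_mQ_m^{a_m}$ be the joint generator. Since $h_n$ does not depend on $s_m$ for $m>n$,
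$$\sum_nr_n+\mathcal L^{\mathbf a}H=\sum_nq_n+\sum_{m<n}Q_m^{a_m}h_n .$$
The last sum is at most $\varepsilon$ in absolute value. By Dynkin's formula, the expected integral of $\mathcal L^{\mathbf a}H$ over $[0,T]$ is at most $\sum_n\tau_n$ in absolute value. □

In Algorithm 1, the table $v_n$ depends only on $s_{<n}$. Let $h_n(s_{<n},\cdot)$ solve (3) at $v_n$, normalized to have minimum zero. The table updates are the dynamic program for a knapsack problem. Hence, for every joint state $\mathbf s$,
$$\max_{\sum_n a_n\le B}\ \sum_nq_n(\mathbf s,a_n)=v_{N+1}(B)=\Phi_{N+1}(v_{N+1})=\dots=\Phi_1(v_1)=\Phi,\tag{7}$$
where the chain of equalities is (3). NIP attains this maximum, because indices and scores differ by terms that do not depend on the actions. Lemma 4 now proves Theorem 1. □

We will also need the following consequence.

**Lemma 5.** *There is a law $y$ on feasible pairs $(\mathbf s,\mathbf a)$ with expected reward $\Phi$ such that $\mathbb E_y[Q_n^{a_n}f(s_n)\mid s_{<n}]=0$ for all $n$ and $f$.*

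*Proof.* Take a limit point of stationary laws of NIP under $K$-separations with $K\to\infty$. Its reward is $\Phi$ by Theorem 1. Apply stationarity to the function $\mathbb 1\{s_{<n}=z\}f(s_n)$ and divide by $\theta_n$. The terms from slower arms are $O(1/K)$ and vanish in the limit. □

### A.3 Proof of Theorem 2

Here $Q_n^a$ denotes the generator before separation. Fix a reference state for each arm. Let $\mathcal K$ be the space of tuples $(g,k_1,\dots,k_N)$, where $g\in\mathbb R$ and $k_n(s_1,\dots,s_n)$ vanishes whenever $s_n$ is the reference state. By telescoping, every function of $\mathbf s$ is uniquely of the form $g+\sum_nk_n$. Thus $\dim\mathcal K$ equals the number of joint states.

*Step 1: a limiting Poisson equation.* For a deterministic stationary policy $\pi$, we claim that the linear map
$$M_\pi(g,k)(\mathbf s)=g-\sum_nQ_n^{\pi_n(\mathbf s)}k_n$$
is invertible.

Define kernels $\mu_n(\cdot\mid s_{<n})$ for $n=N,\dots,1$ and for every prefix, as follows. Let $p_n(\cdot\mid s_{\le n})$ be the law of $\pi_n(\mathbf s)$ when $s_{n+1},\dots,s_N$ are drawn successively from $\mu_{n+1},\dots,\mu_N$. Let $\mu_n(\cdot\mid s_{<n})$ be the stationary law of arm $n$ under $p_n$, with $s_{<n}$ held fixed. Averaging $Q_n^{\pi_n}k_n$ over $s_{>n}$ gives $Q_n^{p_n}k_n$. Averaging further over $s_n$ gives zero.

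Suppose that $M_\pi(g,k)=0$. Averaging over all coordinates gives $g=0$. If $k_1=\dots=k_{n-1}=0$, then averaging over $s_{>n}$ gives $Q_n^{p_n}k_n=0$. By the unichain property, $k_n$ is constant in $s_n$, and hence zero. So $M_\pi$ is injective, and therefore invertible.

*Step 2: the actual Poisson equation.* Under a $K$-separation, the map
$$(g,k)\mapsto g-\mathcal L^\pi\Big(\sum_nk_n/\theta_n\Big)$$
differs from $M_\pi$ by $O(1/K)$. There are finitely many policies $\pi$. For large $K$, all these maps therefore have uniformly bounded inverses.

Surjectivity implies that all stationary laws of $\pi$ agree on every function, so the joint MDP is unichain. Its optimality equation has a solution $(g,H)$, and any maximizing policy $\pi$ is optimal. Write $H=\text{const}+\sum_nk_n/\theta_n$. Since $g-\mathcal L^\pi H$ is the reward of $\pi$, the tuple $(g,k)$ is bounded independently of the separation.

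*Step 3: identification.* Suppose the theorem fails along a sequence of separations with $K\to\infty$. Pass to a subsequence on which $\pi$ is fixed and $(g,k)$ converges. In the limit, the optimality equation becomes
$$\max_{\sum_n a_n\le B}\ \sum_n\big[r_n(s_n,a_n)+Q_n^{a_n}k_n\big]=g\quad\text{for all }\mathbf s,$$
and $\pi(\mathbf s)$ attains the maximum.

Build tables $v_n$ from these scores, starting at $v_1=0$. The display says that $\Phi_{N+1}(v_{N+1})=g$ for all $\mathbf s$. If $\Phi_{n+1}(v_{n+1})=g$ for all $s_{\le n}$, then $k_n(s_{<n},\cdot)$ solves (3) at $v_n$, and $\Phi_n(v_n)=g$. By backward induction, this holds for every $n$.

By uniqueness in Lemma 1 and forward induction, these tables and scores are those of Algorithm 1. Thus the optimal policy $\pi$ is NIP with some tie-breaking rule, a contradiction. The last statement of the theorem follows because the scores do not depend on the separation. □

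## B Proofs for Section 4

### B.1 Proof of Theorem 3

*The slow-first policy.* By induction, each $U_n$ is nondecreasing. In the MDP that defines $U_n(b)$, rewards are therefore at most $U_{n+1}(b)+1$, and the passive reward is $U_{n+1}(b)$. By Lemma 2(ii), its relative value function has span at most $\tau_n$.

Use these functions in Lemma 4. Under SF, arm $n$ has score $U_n(b_n)-U_{n+1}(b_{n+1})$, so the scores sum to $U_1(B)$. Hence $V^{\mathrm{SF}}\ge U_1(B)-\varepsilon$. Separation does not change $U_1(B)$, so letting $K\to\infty$ gives $\Phi\ge U_1(B)$.

*Lower bound.* Take an optimal LP solution. Let $W_n$ be the reward of arm $n$ under $\omega_n$, and let $X_n$ have the law of its action. The gambler's values satisfy $u_{N+1}\equiv0$ and
$$u_n(b)=\max\{u_{n+1}(b),\ W_n+\mathbb E\,u_{n+1}(b-X_n)\},$$
where the second option requires $X_n\le b$ almost surely.

In the MDP for $U_n(b)$, the passive policy corresponds to the first option. Whenever the second option is allowed, $\omega_n$ is a feasible occupancy measure that corresponds to it. Induction gives $U_n\ge u_n$. Therefore $U_1(B)\ge c(A,B)V^{LP}$.

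*Upper bound.* Take any gambler's problem with ratio below one, and let $\kappa_n$ be the law of $X_n$. Deleting boxes with $X_n\equiv0$ cannot increase the ratio. Scale the remaining prizes so that $w_n=W_n/(1-\kappa_n(0))\le1$.

For $\zeta>0$, replace box $n$ by a *fragile arm* with states $0,\dots,A$ and a broken state $\dagger$:

- In state $j$ with action $a\ge j$, the state is redrawn from $\kappa_n$ at rate 1. The reward is $w_n$ if $j\ge1$.
- In state $j$ with action $a<j$, the arm moves to $\dagger$ at rate 1.
- In state $\dagger$, the state is redrawn from $\kappa_n$ at rate $\zeta$.

All other rewards are zero. The arm is unichain, because every state in the support of $\kappa_n$ is reachable from everywhere under every policy. Playing $a=j$ in state $j$ shows that $V^{LP}\ge\sum_nW_n$.

Take $y$ from Lemma 5. The balance equations at $j$ and at $\dagger$ give, for every prefix $z$,
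$$y(s_{<n}=z,\,s_n=j)=\kappa_n(j)\,y(s_{<n}=z,\,s_n\ne\dagger),\qquad y(s_n\ne\dagger,\ a_n<s_n)\le\zeta.\tag{8}$$
Let $\zeta\to0$ along a sequence on which $y$ converges. In the limit, every unbroken arm has $a_n\ge s_n$. The states of the unbroken arms therefore sum to at most $B$.

Now read "$s_n\ne\dagger$" as "box $n$ is opened" and $s_n$ as its size. By the first identity in (8), the limit law describes a feasible randomized strategy of the gambler. Its payoff is $\sum_nW_n\,y(s_n\ne\dagger)$, which is the limit of $\Phi$. This proves $\inf\Phi/V^{LP}\le c(A,B)$.

*The constant $c(B,B)$.* Put $c=1/(B+1)$. Open each box with overall probability $c$, and only when nothing has been consumed. This is possible by induction: the expected consumption so far is at most $cB$, so nothing has been consumed with probability at least $1-cB=c$.

For the converse, take $B+1$ boxes with prize 1. Each of the first $B$ has size $B$ with probability $\rho$, size 0 with probability $\rho B$, and size 1 otherwise. The last has size $B$ with probability $\rho$, and size 0 otherwise. The means sum to $B$. No box can be opened after any consumption, so the payoff is at most $1+O(\rho)$ as $\rho\to0$.

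*Large budgets.* Put $\eta=(4A/B)^{1/3}$, and assume $\eta<1$. Mark each box independently with probability $1-\eta$. Open a marked box whenever at least $A$ units remain.

For a given box, the total size of the other marked boxes has mean at most $(1-\eta)B$ and variance at most $AB$. By Chebyshev's inequality, it exceeds $B-A$ with probability at most
$$\frac{AB}{(\eta B-A)^2}\le\frac{4A}{\eta^2B}=\eta .$$
Each box is thus opened with probability at least $(1-\eta)^2\ge1-2\eta$. □

### B.2 Proof of Proposition 1

(i) Take $N$ fragile arms with $A=1$, $\kappa(1)=B/N$ and $w=1$, all at the same speed. Then $V^{LP}=B$. Fix any stationary policy and a stationary law. Single-arm balance bounds the reward by $B/N$ times the expected number of unbroken arms.

Whenever more than $B$ arms are unbroken, some arm breaks within one time unit with probability bounded below independently of $\zeta$. Indeed, $B+1$ of them can be in state 1 together. Repairs occur at total rate at most $N\zeta$, so breakdowns do as well. Hence more than $B$ arms are unbroken with probability $O(\zeta)$, and $V^{opt}\le B^2/N+O(\zeta)$.

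(ii) Arm 1 is fragile, with $\kappa(1)=1/2$, $w=1/2$ and $\zeta=\rho^2$. Arm 2 redraws its state at rate $K\ge1$ under either action. The new state is *high*, with active reward 1, with probability $\rho$. Otherwise it is *low*, with reward 0. Serving only arm 1 earns $1/4$.

At a positive activation price $\lambda$, activation is optimal only in state 1 for $\lambda\le1/2$, and in the high state for $\lambda\le1$. So both arms are indexable, with positive Whittle indices $1/2$ and $1$. The LP can serve both states fully, so the ERC indices, which are the expected rewards under the LP policy, are the same. Both policies therefore prefer arm 2 when it is high.

Balance at $\dagger$ gives $\Pr(1,\text{high})\le\zeta$. Balance at $(1,\text{high})$ gives
$$K\rho\,\Pr(1,\text{low})\le\big(K(1-\rho)+1\big)\Pr(1,\text{high}).$$
It follows that $\Pr(s_1=1)\le2\zeta/\rho=2\rho$. The total reward is at most $\frac12\cdot2\rho+\rho=2\rho$. □

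## C Proofs for Section 5

### C.1 Proof of Theorem 4

If $B\ge32A/\delta^3$, use SF and $\hat\Phi=U_1(B)$. Theorem 3 and $\Phi\le V^{LP}$ give the claim. At most $NA+1$ budget levels are reachable, so this takes polynomial time.

It remains to achieve time $(L/\delta)^{O(B)}$. We prune the menus on a geometric grid, a standard device for approximating trade-off curves [23].

*Parameters.* Let $g_0$ be the largest optimal gain of a single arm, so that $g_0\le\Phi\le Ng_0$. If $g_0=0$, the passive policy suffices. Otherwise set
$$\delta'=\frac{\delta}{2N},\qquad\eta=\frac{\delta g_0}{4N}.$$
Using Lemma 2(i), compute $M\ge\sum_n(1+2\gamma_n\tau_n)$ with $\log M$ polynomial in $L$.

*Construction.* Start with $\hat\Phi_{N+1}=\Phi_{N+1}$. Given $\hat\Phi_{n+1}$, put $F=T_n\hat\Phi_{n+1}$. For a table $v$, let $x(b)=v(B)-v(b)$, so that a plan has value $v(B)+w-\langle\nu,x\rangle$.

Consider the grid $\eta(1+\delta')^k$, $k\ge0$, up to the first point exceeding $M$. For each nonincreasing $x$ with $x(B)=0$ and all other entries on the grid, solve the MDP (6) and keep an optimal plan of $F$. Keep the idle plan as well.

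In each kept plan, round $w$ and $\nu(1),\dots,\nu(B)$ down to a fixed binary precision, and move the lost probability to $\nu(0)$. This cannot increase its value on any table. With polynomially many bits, it loses at most $\eta$ when $v(B)-v(0)\le M$. The resulting menu defines $\hat\Phi_n$.

We have $\hat\Phi_n\le F$. By monotonicity of $T_n$ and induction, $F\le\Phi_n$.

*Error of one step.* Suppose that $v(B)-v(0)\le M$. Round $x(0),\dots,x(B-1)$ up to the grid, obtaining $x'$ with $x\le x'\le(1+\delta')x+\eta$. Let $(w,\nu)$ be a plan of $F$ that is optimal at $x$, and let $(w',\nu')$ be the plan kept at $x'$, before rounding. Then
$$w'-\langle\nu',x\rangle\ \ge\ w'-\langle\nu',x'\rangle\ \ge\ w-\langle\nu,x'\rangle\ \ge\ w-\langle\nu,x\rangle-\delta'\langle\nu,x\rangle-\eta .$$
Comparison with the idle plan gives $\langle\nu,x\rangle\le w$. Also $w\le F(0)\le\Phi_n(0)\le\Phi$. Including the rounding loss,
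$$0\le T_n\hat\Phi_{n+1}(v)-\hat\Phi_n(v)\le\delta'\Phi+2\eta\le\delta\Phi/N.\tag{9}$$

*The policy.* Let $\hat\pi$ run Algorithm 1 with $\hat\Phi_{n+1}$ in place of $\Phi_{n+1}$, and put $\hat\Phi=\hat\Phi_1(0)$. Lemma 3 still bounds the span of each $h$ by $\tau_n$. Each update therefore increases $v(B)-v(0)$ by at most $1+2\gamma_n\tau_n$, so (9) applies to every table encountered.

Since $\hat\Phi_{n+1}(v_{n+1})=T_n\hat\Phi_{n+1}(v_n)$, the chain (7) becomes
$$\hat\Phi\le\max_{\sum_n a_n\le B}\ \sum_nq_n(\mathbf s,a_n)\le\hat\Phi+\delta\Phi\quad\text{for all }\mathbf s.$$
Lemma 4 gives $V^{\hat\pi}\ge\hat\Phi-\varepsilon$. Applying Lemma 4 to the same scores under $K$-separations, with $K\to\infty$, gives $\Phi\le\hat\Phi+\delta\Phi$. Theorem 1 gives the comparison with $V^{opt}$.

*Running time.* Each menu has $(L/\delta)^{O(B)}$ plans of polynomial bit length. Each MDP (6) has at most $(A+1)^{B+1}$ actions per plan.

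A decision solves $N$ such MDPs. The table enters only their rewards, and it does so linearly. Each stage therefore multiplies the common denominator of the table by an integer whose length is polynomial and bounded independently of the table. All numbers keep polynomial length. □

### C.2 Proof of Theorem 5(i)

We reduce from counting perfect matchings, which is #P-hard [24]. Give the vertices distinct primes of polynomial size, and let $Z$ be their product. Number the edges $1,\dots,N-1$. Let $\sigma_n\le1/6$ be the reciprocal of the product of the two primes on edge $n$.

Put $p_n=2^{n-N-1}$, and fix $t\in(0,1)$ and $0<\eta\le2^{-N}$. The arms are as follows.

- Arm $N$ is uncontrolled. Its three states have stationary probabilities $\frac12,\ \eta,\ \frac12-\eta$ and active rewards $1,\ 1-t,\ 0$.
- Arm $n<N$ has states 0 and 1, and earns 1 only when active in state 1. It moves from 0 to 1 at rate 1. It returns at rate $b_n=1-2\sigma_n$ when passive and $b_n+d_n$ when active, where $d_n=2\sigma_n/p_{n+1}$.

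For $x\in[0,1]$, put $\Psi_n(x)=1-\phi_n(1-x)$. Define the nondecreasing 1-Lipschitz functions
$$\psi_N(x)=(x-t)_+,\qquad\psi_n(x)=\tfrac12\big(\psi_{n+1}(x)+\psi_{n+1}(\sigma_nx)\big).$$
Let $E_n=\sup_{x\in[0,1]}|\Psi_n(x)-p_nx+\eta\psi_n(x)|$. Since $\phi_N(\lambda)$ is the stationary mean of $\max\{\lambda,r_N(s,1)\}$, we have $E_N=0$.

Fix $n<N$, and abbreviate $p=p_{n+1}$ and $\psi=\psi_{n+1}$. For a trial function with $h(1)-h(0)=z$, equations (4) and (5) place $\Psi_n(x)$ between
$$\Psi_{n+1}(x)-z\qquad\text{and}\qquad\Psi_{n+1}(\min\{x,d_nz\})+b_nz .$$
Choose $z=\frac12\big[px-\eta(\psi(x)-\psi(\sigma_nx))\big]$. Then $0\le d_nz\le\sigma_nx$ and $\sigma_nx-d_nz\le\eta/p$.

Up to an error of $E_{n+1}$, the first expression equals $p_nx-\eta\psi_n(x)$. Because $pd_n+b_n=1$, the second equals, up to the same error,
$$z-\eta\psi(d_nz)=p_nx-\eta\psi_n(x)+\eta\big(\psi(\sigma_nx)-\psi(d_nz)\big).$$
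Thus $E_n\le E_{n+1}+\eta^2/p_{n+1}$, and so $E_1\le2^N\eta^2$.

The value $\Phi=1-\Psi_1(1)$ therefore determines, to within $2^N\eta$, the quantity
$$\psi_1(1)=\mathbb E\Big(\prod_{n\in J}\sigma_n-t\Big)_+,$$
where $J$ is a uniformly random set of edges.

The product is the reciprocal of an integer, and it equals $1/Z$ exactly when $J$ is a perfect matching. As a function of $t$, the slope of $\psi_1(1)$ thus jumps at $1/Z$ by $2^{-(N-1)}$ times the number of perfect matchings. There is no other kink strictly between $1/(Z+1)$ and $1/(Z-1)$.

Take $\eta=2^{-2N-6}Z^{-2}$. Evaluating $\Phi$ to within $\eta^2$ at these three values of $t$ determines the number of perfect matchings. □

### C.3 Proof of Theorem 5(ii)

Take a 3-SAT formula with $m$ clauses. By repeating clauses, we may assume that it has at most $m$ variables. Let $k^*$ be the largest number of clauses that can be satisfied together. Set $A=B=2m+1$ and $\zeta=1/(100m^3)$. The arms are as follows.

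- Each variable is an arm with states true, false and $*$. It enters $*$ at rate $\zeta$. It leaves $*$ at rate 1, moving to false if passive and to true if active. In a truth state, action $m+j$ with $1\le j\le m$ earns $(j+\chi)/(2m+2)$. Here $\chi=1$ if that truth value satisfies clause $j$, and $\chi=0$ otherwise.
- The fastest arm redraws a uniform $j\in\{1,\dots,m\}$ at rate 1 under every action. In state $j$, action $m+1-j$ earns 1.

All other rewards are zero, and all arms are unichain.

At most one variable arm can earn at a time, and it earns at most $1/2$. If the fastest arm earns in state $j$, only $m+j$ units remain. The total reward is therefore at most $1+(j+\chi_j)/(2m+2)$, where $\chi_j$ indicates that the current partial assignment satisfies clause $j$.

Under the law of Lemma 5, $j$ is uniform and independent of the states of the variable arms. Hence
$$\Phi\le\Phi^*:=\frac54+\frac{k^*}{m(2m+2)}.$$

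Conversely, fix an optimal assignment. Whenever some variable arms are in $*$, steer them to their assigned values. At all other times, maximize the immediate reward. This policy earns at least $(1-m\zeta)\Phi^*$ under every separation, so $\Phi\ge(1-m\zeta)\Phi^*$.

Consecutive values of $k^*$ change $\Phi^*\le3/2$ by at least $1/(4m^2)$. An approximation with $\delta=1/(100m^2)$ therefore determines $k^*$, which proves the first claim. The second follows because $B=O(m)$, and the exponential time hypothesis excludes $2^{o(m)}$-time algorithms for 3-SAT [25]. □
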